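# The Partial Constraint Satisfaction Problem: A Sharp Converse of the Lifting Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koster, van Hoesel and Kolen proved that a non-trivial facet of the partial constraint satisfaction polytope remains a facet when a domain value is copied. We prove a converse. Suppose that the neighbours of a vertex $u$ have $n_1+1\ge\dots\ge n_k+1\ge2$ values, and put $M=(n_1+\dots+n_k)!/(n_1!\cdots n_k!)$. Once $u$ has more than $M$ values, every non-trivial facet arises by copying a value of $u$. For all $n_1,\dots,n_k$ there is a graph on which $M$ cannot be lowered. If the neighbours of $u$ form a clique, or root a clique minor with large enough domains, and $n_2+\dots+n_k\ge2$, then the true threshold is $M^{1-o(1)}$ as $M\to\infty$. If moreover $k$ is bounded, it is $(1-o(1))M$.

## 1 The partial constraint satisfaction problem and its lifting threshold

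An instance of the partial constraint satisfaction problem consists of a connected graph $G=(V,E)$, a finite domain $D_v$ for each vertex, and penalties on the values of vertices and on pairs of values along edges. One seeks an assignment $d\in\prod_vD_v$ of least total penalty. Koster, van Hoesel and Kolen [8] studied the convex hull $X(G,D)$ of the $\{0,1\}$-encodings of the assignments. For a complete bipartite graph this is a Bell polytope. For a triangle it is the polytope of two-way margins of three-way probability tables.

The main theorem of [8], Theorem 3.2, says that a non-trivial facet remains a facet when a new value is given the coefficients of an old one. We ask from which domain size onwards this operation yields *all* non-trivial facets.

Fix a vertex $u$ and all domains other than $D_u$. Let $v_1,\dots,v_k$ be the neighbours of $u$, where $k\ge1$, $D_{v_i}=\{0,\dots,n_i\}$ and $n_1\ge\dots\ge n_k\ge1$. Put
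$$m=n_1+\dots+n_k,\qquad p=m-n_1,\qquad M=\frac{m!}{n_1!\cdots n_k!}.$$
The *lifting threshold* $\tau$ is the least $t\ge1$ such that, whenever $|D_u|>t$, every non-trivial facet is obtained by copying from a non-trivial facet with one value fewer at $u$.

Call $u$ *linked* if there are disjoint sets $V_1,\dots,V_k\subseteq V\setminus\{u\}$ such that each $V_i$ contains $v_i$ and induces a connected subgraph, any two of the sets are joined by an edge, and every vertex of $V_i$ has at least $n_i+1$ values. A vertex whose neighbours form a clique is linked. So is a vertex of a cycle or of $K_{k,k}$ when all other domains have equal size.

We describe all ways of lifting a non-trivial facet to one new value (Theorem 3.1), and prove the following.

- On every graph, $\tau\le M$ (Theorem 3.2).
- For all $n_1,\dots,n_k$ there is a graph with $\tau=M$ (Theorem 4.2).
- If $u$ is linked and $p\ge2$, then $\tau=M^{1-o(1)}$ as $M\to\infty$, and $\tau=(1-o(1))M$ if $k$ is also bounded (Theorem 5.1). Neither of the two hypotheses on $u$ and $p$ can be omitted.

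Lifting by copying was later established for Bell polytopes by Pironio [11] and for noncontextuality polytopes by Choudhary, Barbosa and Cabello [2]. Bärmann, Martin and Schneider [1] and Shao and Wu [13] studied it under multiple-choice constraints. These lifting theorems tell us when a copied facet is a facet.

Less is known in the converse direction. Pironio [12] showed that liftings of the CHSH inequality give all non-trivial facets of a bipartite Bell polytope when one party has two binary measurements. Eriksson, Fienberg, Rinaldo and Sullivant [6] studied which facets for three-way tables collapse to smaller tables, and our question for the triangle goes back to them. Hoşten and Sullivant [7] proved a related finiteness theorem for Markov bases. Zambrini Cruzeiro and Gisin [14] recently found the exact threshold for adding *settings* to a bipartite Bell scenario, which means adding vertices. To our knowledge, no sharp general bound was known for adding values.

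Section 2 fixes notation, and Section 3 contains the lifting theorems. Section 4 constructs facets that need many values. Section 5 derives the asymptotic results, and Section 6 discusses their hypotheses.

## 2 Formulation and trivial facets

Write $[\,\cdot\,]$ for the indicator of a condition. The polytope $X(G,D)$ is the convex hull of the vectors, one for each assignment $d$, with components $[d_v=a]$ for $v\in V$ and $[d_v=a,\ d_w=b]$ for $\{v,w\}\in E$.

A *$G$-function* is a function of $d$ that is a sum of terms, each depending on one vertex or on the two ends of one edge. These are exactly the affine functions evaluated at the vertices of $X(G,D)$. We identify a valid inequality with its slack, which is a non-negative $G$-function.

A *facet* is then a non-zero $G$-function $f\ge0$ such that every $G$-function vanishing on the zeros of $f$ is a multiple of $f$. Facets are counted up to positive scaling. By the definition, if a facet is a sum of non-negative $G$-functions, each summand is a multiple of it. We also use the standard fact that every non-negative $G$-function is a sum of facets. A facet is *trivial* if it is a multiple of $[d_v=a,\ d_w=b]$ for an edge $\{v,w\}$.

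Let $\Omega=\prod_{i=1}^k\{0,\dots,n_i\}$. A function on $\Omega$ is *additive* if it is a sum of functions of one coordinate. It is *pairwise* if it is a sum of functions of at most two coordinates.

Write an assignment as $(a,z)$, where $a\in D_u$ and $z$ assigns the other vertices. Let $z_N\in\Omega$ list the values of $v_1,\dots,v_k$. The $G$-functions are the functions
$$f(a,z)=R(z)-\ell_a(z_N),\tag{1}$$
where $R$ is a $(G-u)$-function and each $\ell_a$ is additive.

Two values $a,a'$ are *copies* for $f$ if $f(a,\cdot)=f(a',\cdot)$. This relation divides $D_u$ into the *classes* of $f$. *Copying* $a$ means extending $f$ to a new value $a'$ by $f(a',\cdot)=f(a,\cdot)$.

## 3 Lifting theorems

A *minorant* of $h:\Omega\to\mathbb R$ is an additive function $\ell\le h$. Its *contact set* is $\{x:\ell(x)=h(x)\}$. A minorant is *extreme* if no non-zero additive function vanishes on its contact set. For $f$ as in (1), put
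$$h(x)=\min\{R(z):z_N=x\}.\tag{2}$$
Then $f\ge0$ if and only if every $\ell_a$ is a minorant of $h$.

We need two lemmas. The first restates Lemmas 3.1 and 3.2 of [8].

**Lemma 3.1** *If $f$ is a non-trivial facet, every $\ell_a$ is an extreme minorant of $h$.*

**Proof.** The contact set of $\ell_a$ is $\{z_N:f(a,z)=0\}$. Suppose that an additive $\ell\ne0$ vanishes on it. Then the $G$-function $[d_u=a]\,\ell(z_N)$ vanishes on the zeros of $f$. After scaling $\ell$, it equals $f$, and so $\ell\ge0$.

Subtracting from each term of $\ell$ its minimum leaves a non-negative constant. Hence $\ell$ is a non-negative combination of the functions $[x_i=s]$, and $f$ is a non-negative combination of the functions $[d_u=a,\ d_{v_i}=s]$. So $f$ is trivial, a contradiction. ∎

The second lemma is the usual volume bound for the cells of a regular subdivision; see [4].

**Lemma 3.2** *Every $h:\Omega\to\mathbb R$ has at most $M$ extreme minorants.*

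**Proof.** Identify $x\in\Omega$ with the vector $([x_i=s])_{1\le i\le k,\,1\le s\le n_i}$ in $\mathbb R^m$. The convex hull of $\Omega$ is a product of simplices of volume $1/\prod_i n_i!$, and the additive functions become the affine functions on $\mathbb R^m$.

The contact set of an extreme minorant affinely spans $\mathbb R^m$ and consists of integer points. Its convex hull therefore has volume at least $1/m!$. For distinct extreme minorants $\ell,\ell'$, the function $\ell-\ell'$ is non-negative on the first hull and non-positive on the second. So the hulls have disjoint interiors, and comparing volumes proves the lemma. ∎

By Lemma 3.1, the lifting theorem of [8] is the case $\ell=\ell_a$ of the next statement. The idea of describing all liftings by the extreme points of a polyhedron is due to Zemel [15].

**Theorem 3.1** *Let $f$ be a non-trivial facet, with $R$ and $h$ as in (1) and (2). Every $G$-function $f'$ extending $f$ to $D_u\cup\{a'\}$ has $f'(a',z)=R(z)-\ell(z_N)$ for a unique additive $\ell$. It is a facet if and only if $\ell$ is an extreme minorant of $h$, and it is then non-trivial.*

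**Proof.** The form of $f'$ follows from (1), since $f'(a',z)-f'(a,z)$ is additive in $z_N$. If $f'$ is a facet, it is non-trivial, because otherwise $f$ would be trivial or zero. Lemma 3.1 then shows that $\ell$ is an extreme minorant.

Conversely, let $\ell$ be an extreme minorant. Then $f'\ge0$. Let $g$ be a $G$-function vanishing on the zeros of $f'$. On the old domain, $g=\lambda f$ for some $\lambda$. Hence $g-\lambda f'=[d_u=a']\,\ell'(z_N)$ with $\ell'$ additive. This $\ell'$ vanishes on the contact set of $\ell$, so it is zero. ∎

We can now prove the converse of the lifting theorem.

**Theorem 3.2** *A non-trivial facet has at most $M$ classes. Deleting one of two copies from a non-trivial facet leaves a non-trivial facet. Consequently, $\tau$ is the largest number of classes of a non-trivial facet over all choices of $D_u$ (or $1$ if there is no such facet), and $\tau\le M$.*

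**Proof.** The first statement follows from Lemmas 3.1 and 3.2.

Let $a,a'$ be copies for a non-trivial facet $f'$, and let $f\ne0$ be obtained by deleting $a'$. Suppose that a $G$-function $g$ vanishes on the zeros of $f$. Copying $a$ in $g$ gives a $G$-function that vanishes on the zeros of $f'$. Thus $g$ is a multiple of $f$, and $f$ is a facet. If $f$ were trivial, then $f'$ would be trivial or a multiple of
$$[d_u=a,\ d_v=b]+[d_u=a',\ d_v=b]$$
for a neighbour $v$. The latter function is not a facet, so $f$ is non-trivial.

It follows that a non-trivial facet with fewer classes than values arises by copying. On the other hand, a non-trivial facet with $j$ classes reduces to one with $|D_u|=j$ and no copies, so $\tau\ge j$. ∎

**Corollary 3.1** *Let $c_j$ be the number of non-trivial facets without copies when $|D_u|=j$. For $|D_u|=t$, the number of non-trivial facets is $\sum_{j\le\tau}c_jS(t,j)$, where $S(t,j)$ is a Stirling number of the second kind. If $\tau\ge2$, this number is asymptotic to $(c_\tau/\tau!)\,\tau^t$ as $t\to\infty$.*

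**Proof.** By Theorems 3.1 and 3.2, a non-trivial facet corresponds to a partition of $D_u$ together with a non-trivial facet without copies on the parts, ordered by their least elements. Finally, $S(t,j)\sim j^t/j!$, and $c_\tau>0$ if $\tau\ge2$. ∎

## 4 Non-trivial facets with many classes

A *chain* of a box $\prod_i\{0,\dots,n_i'\}$ is a sequence of points from $0$ to $(n_1',\dots,n_k')$ in which each step adds a unit vector $e_i$. The box $\Omega$ has $M$ chains. They are the simplices of the staircase triangulation [4].

An additive function is specified by its value at $0$ and its increments in each coordinate. Each increment occurs in exactly one step of a chain. So every function on a chain extends uniquely to an additive function on its box.

Write $|x|=\sum_ix_i$. For a chain $\sigma$, let $\operatorname{pos}_\sigma(i,s)$ be the number of the step that raises coordinate $i$ to $s$. Define the additive function
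$$W_\sigma(x)=\sum_i\sum_{s=1}^{x_i}\operatorname{pos}_\sigma(i,s).$$
This is a sum of $|x|$ distinct positive integers. Therefore
$$W_\sigma(x)\ge\binom{|x|+1}{2},\quad\text{with equality if and only if }x\in\sigma.\tag{3}$$

### 4.1 The chain-clique inequality

Let $G$ consist of $u$, the vertices $v_1,\dots,v_k$, and a clique of $m+1$ further vertices with domain $\{0,1\}$. Join each $v_i$ to $u$ and to the whole clique. Let $D_u$ be the set of chains of $\Omega$. An assignment is a triple $(\sigma,x,y)$ with $x\in\Omega$ and $y\in\{0,1\}^{m+1}$. The *chain-clique inequality* is
$$f(\sigma,x,y)=W_\sigma(x)-|x|\,|y|+\binom{|y|}{2}\ge0.\tag{4}$$
It is modelled on the clique inequalities of [10] and [8]. Here the vertex $u$ supplies the quadratic term in $|x|$.

**Theorem 4.1** *Inequality (4) is valid. Equality holds exactly when $x\in\sigma$ and $|y|-|x|\in\{0,1\}$.*

**Proof.** The function $f$ is a $G$-function, and
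$$f=\Big(W_\sigma(x)-\binom{|x|+1}{2}\Big)+\frac{(|y|-|x|)(|y|-|x|-1)}{2}.$$
Now apply (3). ∎

**Theorem 4.2** *Inequality (4) is a non-trivial facet with $M$ classes. Hence $\tau=M$ on this graph.*

**Proof.** Let $g$ be a $G$-function vanishing on the zeros of $f$. Write
$$g=A_\sigma(x)+\sum_jy_jB_j(x)+\sum_{j<l}q_{jl}y_jy_l,$$
with $A_\sigma$ and $B_j$ additive, and put $q_{lj}=q_{jl}$.

Every $x$ lies on some chain. Let $S$ be a set of $|x|$ clique vertices and let $j\notin S$. Comparing the zeros of $f$ in which $y$ has support $S$ and $S\cup\{j\}$ gives
$$B_j(x)+\sum_{l\in S}q_{jl}=0.$$
Taking $|x|=1$ shows that $q_{jl}$ does not depend on $l$. By symmetry, all $q_{jl}$ have a common value $\lambda$. Since $|x|\le m$, a set $S$ exists for every $x$ and $j$, and so $B_j(x)=-\lambda|x|$.

Thus $g-\lambda f=A_\sigma-\lambda W_\sigma$. For each $\sigma$ this additive function vanishes on $\sigma$, so it is zero. Hence $f$ is a facet. It is non-trivial because it depends on more than two vertices. By (3), the $M$ functions $W_\sigma$ are distinct. ∎

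### 4.2 A criterion for linked vertices

We now work on a prescribed graph, with $k\ge2$. We shall write a valid inequality as a sum of facets and show that one summand has many classes.

A set $T\subseteq\Omega$ is *tight* for a function $H$ if it lies in the contact set of a minorant of $H$. Tightness can be checked inside any product of subsets of the domains that contains $T$, because the omitted values can be given very negative terms in the minorant. A pairwise function $g$ *follows* $H$ if every set that is tight for $H$ is tight for $g$.

For $i\ne j$, the mixed difference of $g$ on a unit square is
$$\delta_{ij}g=g(x+e_i+e_j)-g(x+e_i)-g(x+e_j)+g(x).$$
For pairwise $g$ it depends only on $(s,t)=(x_i,x_j)$. We write $\delta_{ij}g(s,t)$ and speak of the *square $(s,t)$ of type $ij$*. Where $\delta_{ij}H\ne0$, we put $\rho_{ij}=\delta_{ij}g/\delta_{ij}H$.

Part (i) of the next lemma is the greedy argument of Edmonds [5], and part (ii) is duality for the assignment problem.

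**Lemma 4.1** *Let $H$ be pairwise.*

*(i) If $\delta H\le0$ on all unit squares of a box, every chain of that box is tight for $H$.*

*(ii) Regard a matrix $A$ as a function of two coordinates. The cells used by the minimum-cost assignments of a square submatrix form a tight set for $A$. Any matrix for which this set is tight gives all these assignments the same cost.*

*(iii) Suppose that the three types of squares of a three-dimensional unit cube have $\delta H=-1,-1,+1$, in some order. If $g$ follows $H$, then $\rho$ has the same value on all three.*

**Proof.** (i) Let $\ell$ be the additive function that agrees with $H$ on the chain $x^0,x^1,\dots$, and let $x$ be in the box. Write $\wedge$ for the componentwise minimum. If step $t$ raises coordinate $i$ to a value at most $x_i$, then $\delta H\le0$ gives
$$H(x^t\wedge x)-H(x^{t-1}\wedge x)\ge H(x^t)-H(x^{t-1}).$$
The other steps leave $x^t\wedge x$ unchanged. Summing gives $H(x)\ge\ell(x)$.

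(ii) An optimal dual solution is a minorant on the submatrix. By complementary slackness, its contact set contains all optimal assignments. An additive function gives all assignments the same cost.

(iii) Reverse the coordinate shared by the two negative squares. This does not change $\rho$. In coordinates $y\in\{0,1\}^3$, and up to additive functions,
$$H=\tfrac12(|y|-1)(|y|-2),\qquad g=\alpha y_1y_2+\beta y_1y_3+\gamma y_2y_3,$$
where $\alpha,\beta,\gamma$ are the three values of $\rho$. The six points with $|y|\in\{1,2\}$ form a tight set for $H$, so $g$ agrees with an additive function on them. They form three antipodal pairs, and an additive function has the same sum on each pair. Hence $\alpha=\beta=\gamma$. ∎

**Lemma 4.2** *Let $u$ be linked, and let $H$ be pairwise with $\delta_{12}H(0,0)<0$. Let $Y\subseteq\Omega$ be closed under componentwise maxima. Let $\mathcal C$ be a set of chains of one box in $\Omega$, each contained in $Y$ and tight for $H$. Suppose that every $g$ that follows $H$ and has $\delta_{12}g(0,0)<0$ satisfies:*

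*$(*)$ $\delta g\le0$ on every unit square in $Y$, with strict inequality if three corners of the square lie on one chain of $\mathcal C$.*

*Then $\tau\ge|\mathcal C|$.*

**Proof.** We may assume $|\mathcal C|\ge2$. Label the values so that every domain in $V_i$ contains $\{0,\dots,n_i\}$. For $x\in\Omega$, let $\iota(x)$ give the value $x_i$ to all of $V_i$, and a fixed value to each remaining vertex other than $u$.

Let $\Pi(z)$ count the edges inside the sets $V_i$ whose ends have different values, and the remaining vertices that do not have their fixed value. Then $\Pi$ is a $(G-u)$-function that vanishes exactly on the image of $\iota$. Placing the term of $H$ in $x_i,x_j$ on an edge between $V_i$ and $V_j$ gives a $(G-u)$-function $\hat H$ with $\hat H\circ\iota=H$.

Let $D_u$ be the family of all tight sets of $H$. For each $T\in D_u$ choose a minorant $\ell_T$ that equals $H$ on $T$. For large $L$, the $G$-function
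$$f_0(T,z)=\hat H(z)+L\,\Pi(z)-\ell_T(z_N)$$
is non-negative. It vanishes at $(T,\iota(x))$ whenever $x\in T$.

Write $f_0$ as a sum of facets. For each summand $f$, the function $g(x)=f(\emptyset,\iota(x))$ is pairwise. These functions sum to $H-\ell_\emptyset$, so we can choose $f$ with $\delta_{12}g(0,0)<0$. For every $T$, the function $f(T,\iota(\cdot))$ is non-negative, vanishes on $T$, and differs from $g$ by an additive function. Hence $g$ follows $H$, and $(*)$ holds.

Suppose that two distinct chains $\sigma,\sigma'\in\mathcal C$ are copies for $f$. Then $g$ agrees with one additive function on $\sigma\cup\sigma'$. Let $x$ be the point where the chains first separate, and let $\sigma'$ continue to $x+e_j$. Let $x=y^0,y^1,\dots,y^t$ be the points of $\sigma$ up to its next step in direction $j$. Then $t\ge1$, and additivity gives
$$\big(g(y^t+e_j)-g(y^t)\big)-\big(g(x+e_j)-g(x)\big)=0.$$
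The left side is the sum of $\delta g$ over the squares with corners $y^{i-1},y^i,y^{i-1}+e_j,y^i+e_j$, for $1\le i\le t$. These squares lie in $Y$, because $y^i+e_j$ is the maximum of $y^i$ and $x+e_j$. The last square has three corners on $\sigma$. By $(*)$ the sum is negative, a contradiction.

Thus $f$ has at least $|\mathcal C|$ classes, and in particular it depends on $d_u$. If $f$ were trivial, $g$ would then be additive, contrary to $\delta_{12}g(0,0)<0$. Theorem 3.2 completes the proof. ∎

### 4.3 Many neighbours

Let $M_l=(n_1+\dots+n_l)!/(n_1!\cdots n_l!)$.

**Theorem 4.3** *If $u$ is linked, $l\ge2$ and $l+\lceil\log_2l\rceil\le k$, then $\tau\ge M_l$.*

**Proof.** Put $b=\lceil\log_2l\rceil$ and choose distinct vectors $\varepsilon_1,\dots,\varepsilon_l\in\{-1,1\}^b$. Since $2^{b-1}<l$, the signs in each position $c$ split $\{1,\dots,l\}$ into two non-empty parts. Let
$$H(x)=-\sum_{i<j\le l}x_ix_j+\sum_{i\le l}\sum_{c\le b}\varepsilon_{ic}\,x_ix_{l+c},$$
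and let $g$ follow $H$. If split $c$ separates $i$ from $j$, Lemma 4.1(iii) gives
$$\rho_{ij}(s,t)=\rho_{i,l+c}(s,0)=\rho_{j,l+c}(t,0)$$
for all squares $(s,t)$ of type $ij$. So $\rho$ is constant on all squares whose type crosses split $c$.

Any two splits into non-empty parts separate a common pair, and every pair is separated by one of our splits. Hence $\delta_{ij}g=\delta_{12}g(0,0)$ for all $i<j\le l$ and all squares.

Apply Lemma 4.2 to the box $Y=\{x:x_i=0\text{ for }i>l\}$ and all its $M_l$ chains, which are tight by Lemma 4.1(i). ∎

### 4.4 One large domain

In this construction a few values of $v_1$ enforce linear relations among the others. De Loera and Onn [3] showed, by a different construction, that three-way tables with one side equal to three can encode arbitrary linear systems.

**Theorem 4.4** *If $u$ is linked and $p\ge2$, then $\tau\ge(1-3p^2/\sqrt{n_1})\,M$.*

**Proof.** We may assume $\sqrt{n_1}>3p^2$. Put $b=\lceil\sqrt{n_1}\rceil$ and $n=n_1-p(2b+3)$. Then $2b+4\le3\sqrt{n_1}$ and $n\ge n_1/2\ge b+1\ge3$.

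*The matrix.* Let $K>pn$. We define a matrix $A$ with rows $0,\dots,p$ and columns $0,\dots,n_1$. For $j\le n$, put $A(r,j)=-rj$. For each $r<p$, choose a row $r^*\notin\{r,r+1\}$ and reserve the following columns beyond $n$:

1. For each $\beta\in\{0,\dots,b\}$, a column with $K+\beta$ in row $r$ and $0$ in row $r^*$.
2. For each $\gamma\in\{1\}\cup\{0,b,\dots,(b-1)b\}$, a column with $\gamma$ in row $r^*$ and $K$ in row $r+1$.
3. If $r\le p-2$, a column with $3$ in row $r$ and $0$ in row $r+2$.

This uses at most $p(2b+3)$ columns. All entries not yet specified are $2K$.

There are two families of ties. For the first, take rows $r,r+1,r^*$, the columns for $\beta$ and $\gamma$, and column $j=\beta+\gamma\le n$. One assignment matches $j$ to row $r$ at total cost $K-rj$. Another matches $j$ to row $r+1$ at total cost $K+\beta+\gamma-(r+1)j=K-rj$. The other four cost at least $2K-pn$, so these two are optimal.

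For the second, take rows $r,r+1,r+2$, the column of the third kind, and columns $(j,j')=(0,3)$ or $(1,2)$. There are two optimal assignments, both of cost $-3r-j'$. They match $(j,j')$ to rows $(r,r+1)$ and to rows $(r+1,r+2)$, respectively.

*The function $H$.* Write points of $\Omega$ as $(j,y)$ with $j=x_1$. Fix a chain $\pi=(y^0,\dots,y^p)$ of $\prod_{i\ge2}\{0,\dots,n_i\}$. Let $\alpha_j$ be the additive function of $y$ with $\alpha_j(y^r)=A(r,j)$, and put
$$H(j,y)=\alpha_j(y)+L\Big(W_\pi(y)-\binom{|y|+1}{2}\Big).$$
This function is pairwise. Identify the cell $(r,j)$ with the point $(j,y^r)$. Any minorant of $A$ extends to an additive function on $\Omega$, and by (3) the extension is a minorant of $H$ for large $L$. Since $A$ has finitely many tight sets, we can fix $L>0$ so that all of them are tight for $H$.

On the box $Y=\{(j,y):j\le n\}$ we have $\alpha_j(y)=-j|y|$. So $\delta H$ equals $-1$ or $-L$ there, and all chains of $Y$ are tight for $H$.

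*Functions that follow $H$.* Let $g$ follow $H$, with $\delta_{12}g(0,0)<0$. Put $\Delta_r(j)=g(j,y^r)-g(j,y^{r+1})$. By Lemma 4.1(ii), the first family of ties gives functions $\varphi_r,\psi_r$ with
$$\Delta_r(\beta+\gamma)=\varphi_r(\beta)+\psi_r(\gamma)\qquad(\beta+\gamma\le n).$$
For $\beta<b$, comparing $(\beta+1,0)$ with $(\beta,1)$ gives
$$\varphi_r(\beta+1)-\varphi_r(\beta)=\psi_r(1)-\psi_r(0)=:\lambda_r.$$
Every $j<n$ is of the form $\beta+\gamma$ with $\beta<b$. Hence $\Delta_r(j+1)-\Delta_r(j)=\lambda_r$ for all $j<n$.

The second family gives
$$\Delta_r(0)+\Delta_{r+1}(3)=\Delta_r(1)+\Delta_{r+1}(2).$$
So all $\lambda_r$ have a common value $\lambda$. Every increment of every coordinate $i\ge2$ occurs along $\pi$. It follows that $\delta_{1i}g=-\lambda$ throughout $Y$, and therefore $\lambda>0$.

For any unit square of $Y$, the corners $x,\ x+e_i,\ x+e_i+e_{i'}$ lie on a chain of $Y$. This chain is tight for $g$. Evaluating its minorant at the fourth corner gives $\delta g\le0$.

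*Counting.* Let $\mathcal C$ consist of the chains of $Y$ in which, of any two consecutive steps, at least one raises coordinate $1$. A square with three corners on such a chain has type $1i$, so $(*)$ holds. Finally,
$$\frac{|\mathcal C|}{M}=\frac{\binom{n+1}{p}}{\binom{n_1+p}{p}}=\prod_{i=1}^p\frac{n+1-p+i}{n_1+i}\ge1-\frac{p(n_1-n+p)}{n_1}\ge1-\frac{3p^2}{\sqrt{n_1}}.$$
Lemma 4.2 completes the proof. ∎

### 4.5 Two large domains

When $n_1$ and $n_2$ are comparable, giving up a single value loses a constant fraction of the chains. We therefore place the ties in parts of $\Omega$ that few chains visit.

**Theorem 4.5** *If $u$ is linked and $k\ge2$, then*
$$\tau\ge\Big(1-4e^{-n_2/12800}-\frac{8k^2}{n_1}\Big)M.$$

**Proof.** We may assume $n_2\ge10^4$ and $n_1>8k^2$, since otherwise the bound is negative.

*The matrix.* Consider rows $0,\dots,n_1$ and columns $0,\dots,n_2$. Row $i$ has *level* $40i/n_1$, and column $j$ has level $40j/n_2$. Consecutive levels differ by at most $0.004$. A cell is *near* if its two levels differ by at most $3$, and *far* otherwise. For $q=0,\dots,38$, the *block* $B_q$ consists of the cells with both levels in $[q,q+2]$.

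Each block gets three *links*. A link consists of an integer translation vector $t=(t_1,t_2)$, a private row $a$ and a private column $c$. The three vectors of one block have the form $t^0$, $t^0+(1,0)$ and $t^0+(0,1)$. Different links have different private rows and different private columns. The levels are chosen as follows, which is possible because $n_1\ge n_2\ge10^4$.

| Block | Levels of $B_q+t$ | Level of $a$ | Level of $c$ |
|---|---|---|---|
| $q\le19$ | $[37,40]$ | $(25,26)$ | $(30,31)$ |
| $q\ge20$ | $[0,3]$ | $(14,15)$ | $(9,10)$ |

Let $K$ be large. Put $A(i,j)=-ij$ on near cells and $A(i,j)=K+ij$ on far cells, with the following exceptions. For each link, and all rows $i$ and columns $j$ of its block, put
$$A(a,c)=3K,\qquad A(i+t_1,c)=K+ic-(i+t_1)t_2,\qquad A(a,j+t_2)=K+aj-t_1j.$$
All exceptional cells are far. No private row or column has its level in $[0,3]\cup[37,40]$. So an exceptional cell in a private row or column belongs to the link that owns that row or column. In particular, the definitions do not conflict, and the cells $(i,c)$ and $(a,j)$ are not exceptional.

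For a link and a cell $(i,j)$ of its block, take rows $i,i+t_1,a$ and columns $j,j+t_2,c$. The only near cells of this submatrix are $(i,j)$ and $(i+t_1,j+t_2)$. By construction,
$$A(i,j)+A(i+t_1,c)+A(a,j+t_2)=A(i+t_1,j+t_2)+A(i,c)+A(a,j).\tag{5}$$
As $K\to\infty$, both sides are $2K+O(1)$. Each of the other four assignments uses $(a,c)$ or three far cells, and so costs at least $3K-O(1)$. For large $K$, the two assignments in (5) are therefore optimal.

*The function $H$.* For $3\le l\le k$, put $\mu_l=\lfloor n_l/2\rfloor$ and
$$U_l(i,s)=\begin{cases}2\max(s-\mu_l,0)&\text{if }i=2l,\\ 2\max(\mu_l+1-s,0)&\text{if }i=n_1-2l,\\ 0&\text{otherwise.}\end{cases}$$
The rows up to $2k+1$ have level below $1$, and the rows from $n_1-2k-1$ onwards have level above $39$. Define
$$H(x)=A(x_1,x_2)-\sum_{\substack{i<j\\(i,j)\ne(1,2)}}x_ix_j+\sum_{l\ge3}U_l(x_1,x_l).$$
Then
$$\delta_{1l}H(2l-1,s)=+1\ \ (s\ge\mu_l),\qquad\delta_{1l}H(n_1-2l,s)=+1\ \ (s\le\mu_l).\tag{6}$$
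At these two values of $x_1$, we have $\delta_{1l'}H=-1$ for every other $l'\ge3$.

*Squares of type $12$.* Let $g$ follow $H$, with $\lambda=-\delta_{12}g(0,0)>0$. Fix $x_3=\dots=x_k=0$. There $H$ differs from $A$ by an additive function, so $g$ also satisfies (5).

Hence $g(i+t_1,j+t_2)-g(i,j)$ is additive on the block. So $\delta_{12}g$ has the same value on a square of the block and on its translate by $t$. Comparing the three links of the block shows that it has the same value on any two adjacent squares of the block. Consecutive blocks share squares. Therefore $\delta_{12}g=-\lambda$ on every square contained in a block.

*The other squares.* Let $l\ge3$. We apply Lemma 4.1(iii) four times.

(a) Choose $i_0$ so that rows $i_0,i_0+1$ have levels in $(5,6)$. These rows contain no exceptional cell. If column $j<n_2$ has level at least $10$, then $\delta_{12}H(i_0,j)=+1$. So, for all $s<n_l$,
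$$\rho_{2l}(j,s)=\rho_{12}(i_0,j)=\rho_{1l}(i_0,s).$$
Thus $\rho_{2l}$ is constant on these squares. Two rows with levels in $(34,35)$ give the same conclusion for columns of level at most $30$. The two ranges overlap, so $\rho_{2l}$ is a constant $\lambda_l$.

(b) Let $(i,s)$ be a square of type $1l$ with $\delta H=-1$. Using two columns with levels in $(5,6)$ or in $(34,35)$, we find $j$ with $\delta_{12}H(i,j)=+1$. Hence $\rho_{1l}(i,s)=\rho_{2l}(j,s)=\lambda_l$.

(c) Take the cube with lower corner $(x_1,x_2,x_l)=(2l-1,0,\mu_l)$. Its square of type $12$ lies in $B_0$, and its square of type $1l$ is positive by (6). Hence $\lambda_l=\lambda$.

(d) Let $(s,s')$ be a square of type $ll'$ with $l,l'\ge3$. By (6), there is a row $i$ with $\delta_{1l}H(i,s)=+1$ and $\delta_{1l'}H(i,s')=-1$. By (b) and (c), $\rho_{ll'}(s,s')=\rho_{1l'}(i,s')=\lambda$.

*The set $Y$.* Let $Y$ consist of the points $x$ for which the levels of $x_1$ and $x_2$ differ by at most $1/2$ and, for all $l\ge3$,
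$$x_1\le2k\ \Rightarrow\ x_l\le\mu_l,\qquad x_1\ge n_1-2k\ \Rightarrow\ x_l>\mu_l.\tag{7}$$
Each of these conditions is preserved by componentwise maxima.

Let $H_0=-\sum_{i<j}x_ix_j$. For large $K$ we have $H\ge H_0$, with equality on $Y$. Every chain of $\Omega$ is tight for $H_0$ by Lemma 4.1(i), so every chain contained in $Y$ is tight for $H$.

Every unit square in $Y$ has $\delta H=-1$, and those of type $12$ lie in a block. By the preceding steps, $\delta g=-\lambda<0$ on all of them. Lemma 4.2 now shows that $\tau$ is at least the number of chains of $\Omega$ contained in $Y$.

*Counting.* Generate a uniformly random chain by drawing $n_i$ independent uniform times in $[0,1]$ for each $i$, and raising coordinate $i$ at those times. As a function of time, $x_i/n_i$ is an empirical distribution function.

The Dvoretzky–Kiefer–Wolfowitz inequality, in Massart's form [9], says that the empirical distribution function of $n$ independent samples differs somewhere from the true one by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. Take $\epsilon=1/160$ for $i=1,2$. The chain then violates the condition on levels with probability at most $4e^{-n_2/12800}$.

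If the chain violates the first implication of (7), at least half of its steps in direction $l$ precede step number $2k+1$ in direction $1$. Each of the $n_l$ random times does so with probability $(2k+1)/(n_1+1)$. By Markov's inequality, the violation has probability at most $2(2k+1)/(n_1+1)$. Reversing time gives the same bound for the second implication. The sum over all $l$ is at most
$$\frac{4(k-2)(2k+1)}{n_1+1}\le\frac{8k^2}{n_1}.$$
This proves the theorem. ∎

## 5 Asymptotic results

**Theorem 5.1** *There is an absolute constant $C$ such that, whenever $u$ is linked and $p\ge2$,*
$$\Big(1-\frac{Ck^2\ln^2(n_1+1)}{\sqrt{n_1}}\Big)M\le\tau\le M.\tag{8}$$
*Moreover, $\ln\tau/\ln M\to1$ as $M\to\infty$, uniformly over all such instances and with no restriction on $k$.*

**Proof.** The upper bound is Theorem 3.2. If $n_2\ge12800\ln(n_1+1)$, the lower bound follows from Theorem 4.5. Otherwise $p\le12800\,k\ln(n_1+1)$, and it follows from Theorem 4.4.

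If $k$ is bounded and $M\to\infty$, then $n_1\to\infty$, and (8) gives $\tau/M\to1$. It therefore suffices to show that $\ln\tau\ge(1-O(\ln k/k))\ln M$ for large $k$, uniformly in the $n_i$.

Put $b=\lceil\log_2k\rceil$ and $l=k-b$. Theorem 4.3 gives $\tau\ge M_l$. With $m_i=n_1+\dots+n_i$ and $F_i=\ln\binom{m_i}{n_i}$, we have $\ln M_l=\sum_{i\le l}F_i$.

Let $k\ge12$ and $k/2<i\le j\le k$. Then $m\le2m_i$ and $m_i/n_i\ge i>2e$. The function $t\ln(em/t)$ increases on $(0,m]$, so
$$F_j\le n_j\ln\frac{em}{n_j}\le n_i\ln\frac{2em_i}{n_i}\le2n_i\ln\frac{m_i}{n_i}\le2F_i.$$
At least $k/2-b$ indices $i$ satisfy $k/2<i\le l$. Averaging over them gives
$$\ln M-\ln M_l=\sum_{j>l}F_j\le\frac{2b}{k/2-b}\ln M,$$
as required. ∎

For the triangle, this settles the asymptotic size of the tables to which facets collapse, in the setting of [6].

**Corollary 5.1** *For the two-way margins of $d_1\times d_2\times t$ tables with $d_1,d_2\ge3$, the largest number of classes of layers in a non-trivial facet, over all $t$, is at most $\binom{d_1+d_2-2}{d_1-1}$. It equals $(1-o(1))\binom{d_1+d_2-2}{d_1-1}$ as $d_1+d_2\to\infty$.*

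**Proof.** A vertex of a triangle is linked, and $p=\min(d_1,d_2)-1\ge2$. Apply Theorems 3.2 and 5.1. ∎

## 6 Concluding remarks

The hypothesis $p\ge2$ in Theorem 5.1 cannot be omitted. Take a triangle with $n_2=1$, so that $M=n_1+1$, and let $f(a,j,s)$ be a non-trivial facet. We can write $f(a,j,1)-f(a,j,0)=\theta_j-\eta_a$. By Lemma 3.1, one of $f(a,j,0)$ and $f(a,j,1)$ is zero for all $a$ and $j$. Thus
$$f=s(\theta_j-\eta_a)+\max(\eta_a-\theta_j,0).$$
Applying one non-decreasing map to all $\theta_j$ and $\eta_a$ gives a $G$-function that vanishes on the zeros of $f$. If $\eta$ took three or more values, a map that merges some but not all of them would give a function that is not a multiple of $f$. So $\tau\le2$.

The hypothesis that $u$ is linked cannot be omitted either. Let $G-u$ be the path $v_1v_2v_3$, with $n_1=n_2=n_3=n$. Then $h=h'(x_1,x_2)+h''(x_2,x_3)$. For an extreme minorant $\alpha(x_1)+\beta(x_2)+\gamma(x_3)$, put
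$$\beta'=\min_{x_1}(h'-\alpha),\qquad\beta''=\min_{x_3}(h''-\gamma).$$
The contact set meets every value of $x_2$, so $\beta=\beta'+\beta''$. Its two projections lie in the contact sets of $\alpha+\beta'$ and $\beta''+\gamma$, which are therefore extreme minorants of $h'$ and $h''$. Lemma 3.2 gives $\tau\le\binom{2n}{n}^2\le16^n$, whereas $M=27^{n-o(n)}$.

We have not determined the exact value of $\tau$ on a prescribed graph such as the triangle, and the constant in (8) is large. The facets behind Theorems 4.3–4.5 are shown to exist, but unlike (4) they are not given by explicit coefficients. The growth of $\tau$ at general vertices that are not linked also remains open.
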